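# Rule Counts of General Fuzzy Systems: Optimal Orders below a Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Key Words**—Approximation theory; discrepancy; fuzzy systems; rule complexity; t-norms.

**Abstract**—Ying's sufficient conditions for fuzzy systems with an arbitrary t-norm use of the order of $\varepsilon^{-r}$ rules to approximate a polynomial of $r$ inputs within $\varepsilon$. We lower this order by replacing the uniform grid with multiscale rule bases. For $r\ge2$ and targets of Hölder smoothness $s$, we prove the following. (1) For every t-norm and all prescribed compactly supported convex membership shapes whose conjunction has positive integral, $O(\varepsilon^{-r/s})$ rules suffice when $s<(r+1)/2$. (2) For every t-norm and suitably chosen trapezoids, the same holds when $s<r$. In both cases the antecedents do not depend on the target, and the order is optimal among such systems. (3) If the fuzzy sets of one input are tuned to the target and the t-norm satisfies a local Lipschitz condition, $O(\varepsilon^{-(r-1)/s})$ rules suffice when $s<r-1$. This order is optimal for the minimum and the product, and optimal up to a logarithm for the Łukasiewicz t-norm with centroid defuzzification. For smoother targets, including all polynomials, the three counts are $\varepsilon^{-2r/(r+1)}$, $\varepsilon^{-1}$ and $\varepsilon^{-1}$, up to logarithmic factors.

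## 1. Introduction

A fuzzy system is useful only if its rule base is of manageable size. Wang and Mendel (1992) proved universal approximation for a particular configuration, and Castro (1995) did so for broad classes of configurations. Ying (1994) gave a quantitative theorem that allows any t-norm, convex membership functions of general shape and a family of defuzzifiers. His system has $(2n+1)^r$ rules on a uniform grid, with $n$ of order $1/\varepsilon$ for a polynomial target. At this generality the grid permits nothing better. If there is a plateau on which a single rule fires, the output is constant on a cube of side proportional to $1/n$, and even the target $x_1$ forces $n\ge c/\varepsilon$.

Better orders are known for the product t-norm. Triangular sets give $O(\varepsilon^{-r/2})$ rules for twice differentiable targets (Zeng and Singh, 1996a). B-spline sets (Zhang and Knoll, 1998) inherit the spline order $O(\varepsilon^{-r/s})$. Tuned sets lead to low-rank approximation (Yam, 1997), and for sums of products of univariate functions the exact order is $\varepsilon^{-(r-1)/s}$ (Malykhin, 2022, Statement 4.2, for integer $s$). All these results rely on multiplication. Zeng and Singh (1996b) gave error bounds for the minimum, but to our knowledge no order better than $\varepsilon^{-r}$ has been available for an arbitrary t-norm. On the negative side, Moser (1999) showed that Sugeno controllers with boundedly many rules are nowhere dense. Layered systems (Wang, 1998; Shiraishi *et al.*, 2026) save rules by changing the architecture, and are not considered here.

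Three questions remain. (1) Can a system whose t-norm and shapes are prescribed profit from the smoothness of the target? (2) How much more is gained by choosing the fuzzy sets, or by tuning them to the target? (3) Are the resulting counts necessary?

We show that below a smoothness threshold the optimal orders of the product are attained without multiplication. Theorem 3.2 treats prescribed shapes, Theorem 3.4 trapezoids and Theorem 3.5 tuned sets. Their hypotheses and thresholds are those summarized in the abstract. Section 2 defines the systems, Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 gives two examples, and Section 6 concludes.

Several tools are borrowed. Approximating by discretized convolutions is standard (Mhaskar and Micchelli, 1995; DeVore and Ron, 2010), and dividing a budget among scales goes back to Maiorov (1975). Stratified sampling comes from discrepancy theory (Beck and Chen, 1987) and was applied to neural networks by Makovoz (1996). The threshold $(r+1)/2$ also occurs for networks of step units (Yang and Zhou, 2023). Our lower bounds for tuned sets extend the sign-counting method of Warren (1968), as used by Malykhin (2022), beyond the product.

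## 2. Components of general fuzzy systems

The input $x=(x_1,\dots,x_r)$ lies in $\Omega=[-1,1]^r$, where $r\ge2$. An input fuzzy set has a continuous membership function on $\mathbb R$ that attains the value one and is convex, that is, nondecreasing before a peak and nonincreasing after it. The peak may lie outside $[-1,1]$. Trapezoids may have an unbounded plateau.

A system has $R$ rules

$$\text{IF } x_1 \text{ is } A_{k,1}\text{ AND}\cdots\text{AND } x_r \text{ is } A_{k,r}\text{ THEN } u \text{ is } c_k ,$$

with real singleton consequents $c_k$. The antecedents need not form a grid. AND is evaluated by a t-norm $T$, which need not be continuous. Thus $T$ is associative, commutative and monotone, with $T(t,1)=t$ and $T(t,0)=0$. The generalized defuzzifier with parameter $0\le\alpha<\infty$ gives

$$F(x)=\frac{\sum_k c_kw_k(x)}{\sum_k w_k(x)},\qquad w_k(x)=T\big(\mu_{k,1}(x_1),\dots,\mu_{k,r}(x_r)\big)^\alpha, \tag{1}$$

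where $\mu_{k,i}$ is the membership function of $A_{k,i}$ and $0^0=0$. The denominator must be positive on $\Omega$. The centroid method is $\alpha=1$.

Ying (1994) takes the consequents from an equally spaced set and merges rules with equal consequents by a t-conorm. Our upper bounds also hold under these conventions. Indeed, the $c_k$ can be moved by at most $\varepsilon$ to distinct multiples of $\varepsilon/R$. This changes $F$ by at most $\varepsilon$, and no merging then occurs. Our lower bounds concern the form (1).

For $s>0$, let $\mathcal H^s$ consist of the functions on $\Omega$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by one, and whose derivatives of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant one. Every polynomial is a multiple of a member of $\mathcal H^s$. Norms are supremum norms, and $0<\varepsilon\le1/2$. Positive constants $c,C$ may depend on $r,s,T,\alpha$ and the prescribed shapes, but not on $\varepsilon$ or the target $G$.

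The rule counts are expressed through

$$\Phi_{d,\gamma}(\varepsilon)=\begin{cases}\varepsilon^{-d/s},& s<d/\gamma,\\[2pt] \varepsilon^{-\gamma}\big(\log(1/\varepsilon)\big)^{2r+1},& s\ge d/\gamma,\end{cases}$$

where $d\in\{r-1,r\}$ and $1\le\gamma\le 2r/(r+1)$.

## 3. Sufficient conditions

In each proof it is enough to obtain error $C\varepsilon$ for small $\varepsilon$. We may also assume $s\le d/\gamma$, since for larger $s$ the class $\mathcal H^s$ lies in a multiple of $\mathcal H^{d/\gamma}$.

We use the scales $2^{-l}$, $0\le l\le\Lambda$, and give scale $l$ a budget $K_l$:

$$\Lambda=\lceil s^{-1}\log_2(1/\varepsilon)\rceil,\qquad K_l=\big\lceil 2^{sj}(j+1)^{r+1}\big\rceil,\qquad j=\Lambda-l .$$

Since $2^{-s\Lambda}\asymp\varepsilon$ and $\log 2K_l\le C(j+1)$,

$$\sum_l 2^{-sl}\,\frac{(\log 2K_l)^{r-1}}{K_l}\le C\varepsilon\sum_j(j+1)^{-2}\le C\varepsilon, \tag{2}$$

$$\sum_l2^{dl}K_l^\gamma\le C\,2^{d\Lambda}\sum_{j=0}^\Lambda 2^{(\gamma s-d)j}(j+1)^{\gamma(r+1)}\le C\,\Phi_{d,\gamma}(\varepsilon). \tag{3}$$

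We begin with prescribed shapes. Let $\mu_1,\dots,\mu_r$ be membership functions supported in $[-1,1]$, with $\mu_i(0)=1$, and put

$$W(y)=T\big(\mu_1(y_1),\dots,\mu_r(y_r)\big)^\alpha,\qquad E(n)=n^{-(r+1)/2}(\log n)^{1/2}.$$

**Lemma 3.1.** The function $W$ is Riemann integrable. For each integer $n\ge2$ there is a $\mathbb Z^r$-periodic set $\mathcal P_n$, with $n^r$ points per period, such that

$$\sup_{x\in\mathbb R^r}\Big|n^{-r}\sum_{p\in\mathcal P_n}g(p)W(x-p)-(W*g)(x)\Big|\le C\,E(n)\,\|g\| \tag{4}$$

for every bounded continuous $g$ whose Fourier transform is supported in $[-1,1]^r$.

*Proof.* For a multi-index $\beta$, put $V_\beta(y)=(-y)^\beta W(y)$ and $b=1+|\beta|$.

*Oscillation.* Divide $\mathbb R^r$ into closed cubes of side $h$, where $1/h$ is an integer and the origin is a vertex. On each closed orthant, $W$ is nonincreasing in every $|y_i|$. Its oscillation on a cube is therefore its value at the vertex nearest the origin minus its value at the opposite vertex. These differences telescope along each diagonal string of cubes, and $O(h^{1-r})$ strings meet $\Omega$. Hence the oscillations of $W$ sum to at most $Ch^{1-r}$.

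On a cube in $\Omega$ we have $\operatorname{osc}V_\beta\le\operatorname{osc}W+|\beta|h$, and $V_\beta$ vanishes on the other cubes. So the oscillations of $V_\beta$ sum to at most $Cbh^{1-r}$. In particular, $W$ and $V_\beta$ are Riemann integrable.

Let $U(y)=\sum_{k\in\mathbb Z^r}V_\beta(y-k)$, so that $\|U\|\le3^r$. If $X$ is a cube of side at most $2h$ and $Q$ runs over the cells of side $h$ in $[0,1)^r$, then

$$\sum_Q\operatorname{osc}(U;X-Q)\le Cbh^{1-r}. \tag{5}$$

This holds because each $X-Q$ is covered by a connected union of boundedly many grid cubes, and each grid cube is used boundedly often.

*Sampling.* Choose independent uniform points $t_Q$ in the cells $Q$ of side $1/n$, and let $\mathcal P_n=\{t_Q\}+\mathbb Z^r$. Put $\delta=n^{-r}$, and cover $[0,1]^r$ by $n^{r^2}$ open cubes $X$ of side $2\delta$. Let $U_X^+(t)$ and $U_X^-(t)$ be the supremum and infimum of $U(x-t)$ over $x\in X$. They are semicontinuous, hence measurable. Applying (5) with $h=\delta$ and with $h=1/n$ gives

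$$\int_{[0,1)^r}(U_X^+-U_X^-)\le Cb\delta,\qquad \sum_Q\operatorname{osc}(U_X^\pm;Q)^2\le Cb\,n^{r-1}.$$

The variables $Z_X^\pm=n^{-r}\sum_QU_X^\pm(t_Q)-\int_{[0,1)^r} U_X^\pm$ have mean zero. By Hoeffding's lemma they are sub-Gaussian with variance parameter at most $Cb\,n^{-r-1}$. There are $2n^{r^2}$ of them, so $\mathbb E\max|Z_X^\pm|\le CbE(n)$. Squeezing $U(x-t)$ between $U_X^-(t)$ and $U_X^+(t)$, and using periodicity, we obtain

$$\sup_x\Big|n^{-r}\sum_{p\in\mathcal P_n}V_\beta(x-p)-\int V_\beta\Big|\le Y_\beta:=\max|Z_X^\pm|+Cb\delta .$$

As $\delta\le CE(n)$, we have $\mathbb EY_\beta\le C(1+|\beta|)E(n)$. Some choice of the points therefore satisfies $\sum_\beta Y_\beta/\beta!\le CE(n)$.

*Expansion.* The function $g$ is entire, and Bernstein's inequality gives $\|D^\beta g\|\le\|g\|$. Thus

$$g(t)W(x-t)=\sum_\beta \frac{D^\beta g(x)}{\beta!}\,V_\beta(x-t),$$

uniformly in $t$. The left side of (4) is at most $\|g\|\sum_\beta Y_\beta/\beta!$. ■

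**Theorem 3.2** (*prescribed shapes*). Let $T$, $\alpha\ge0$ and $\mu_1,\dots,\mu_r$ be given, with $\int W>0$, and put $\gamma=2r/(r+1)$. There is a list of at most $C\Phi_{r,\gamma}(\varepsilon)$ antecedents, with membership functions of the form $\mu_i(2^lx_i-p_i)$, such that every $G\in\mathcal H^s$ satisfies $\|F-G\|\le\varepsilon$ for suitable consequents. In particular, $C\varepsilon^{-r/s}$ rules suffice when $s<(r+1)/2$.

The condition $\int W>0$ holds for every continuous t-norm. It also holds whenever finitely many translates and dilates of the antecedent can fire on all of $\Omega$, so it excludes no usable system of this form.

*Proof.* Extend $G$ to a compactly supported function on $\mathbb R^r$ with Hölder norm at most $C$ (Stein, 1970, Chapter VI). Since $\widehat W(0)>0$, there is $\rho\in(0,1]$ such that $\widehat W$ has no zero in the ball of radius $2\rho$. Choose real Schwartz functions $\chi,\theta$ such that $\widehat\chi$ equals one near the origin and is supported in the ball of radius $\rho$, and $\widehat\theta\,\widehat W=1$ on a neighbourhood of that ball.

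Put $\chi_l=2^{rl}\chi(2^l\cdot)$, $G_0=\chi_0*G$, and $G_l=(\chi_l-\chi_{l-1})*G$ for $l\ge1$. The function $\chi$ has integral one and its other moments vanish. Taylor's formula therefore gives $\|G-\chi_l*G\|\le C2^{-sl}$. Consequently

$$\|G_l\|\le C2^{-sl},\qquad \Big\|G-\sum_{l\le\Lambda}G_l\Big\|\le C\varepsilon .$$

The function $g_l=\theta*\big(G_l(2^{-l}\cdot)\big)$ has Fourier transform supported in the ball of radius $\rho$, and

$$\|g_l\|\le C2^{-sl},\qquad G_l(x)=(W*g_l)(2^lx).$$

Let $n_l$ be the least integer $n\ge2$ with $n^{(r+1)/2}\ge K_l$. Then $n_l^r\asymp K_l^\gamma$, and (2) gives

$$\sum_l2^{-sl}E(n_l)\le C\varepsilon. \tag{6}$$

Put $Z=\big(\int W\big)\sum_ln_l^r$. For each $l\le\Lambda$ and each $p\in\mathcal P_{n_l}$ with $|p|_\infty\le2^l+1$, take the rule with membership functions $\mu_i(2^lx_i-p_i)$ and consequent $Zn_l^{-r}g_l(p)$. The omitted points $p$ have zero weight on $\Omega$. By (3), there are at most $C\Phi_{r,\gamma}(\varepsilon)$ rules.

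By (4) and (6), the numerator in (1) is $Z\,(G(x)+O(\varepsilon))$. By (4) with $g=1$, the denominator is

$$Z+O\Big(\sum_ln_l^rE(n_l)\Big).$$

Since $K_l\le2\cdot2^{-sl}K_0$ and $\gamma\ge1$, we have $n_l^r\le C2^{-sl}n_0^r\le C2^{-sl}Z$. By (6), the denominator is $Z(1+O(\varepsilon))$. It is positive for small $\varepsilon$, and $\|F-G\|\le C\varepsilon$. ■

To go beyond $s=(r+1)/2$ we use boxes, because all t-norms agree on the values zero and one. Let $d\in\{r-1,r\}$ and $y=(x_1,\dots,x_d)$. When $d=r-1$, write $z=x_r$.

**Lemma 3.3.** There are bounded open boxes $B_1,\dots,B_J\subset\mathbb R^d$, with $2d\le J\le C\Phi_{d,1}(\varepsilon)$, having the following properties.

(a) For each $i$, the $2J$ endpoints of their $i$th sides are distinct.

(b) For every $G\in\mathcal H^s$ there are coefficients $f_\nu$ such that

$$\|f_\nu\|\le C\varepsilon,\qquad\|G-S\|\le C\varepsilon,\qquad S(x):=\sum_\nu f_\nu\,1_{B_\nu}(y).$$

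If $d=r$, the $f_\nu$ are constants. If $d=r-1$, they are continuous piecewise linear functions of $z$, with slopes at most $C\varepsilon^{-1/\min(s,1)}$ in absolute value.

*Proof.* Let $\psi$ be the cardinal B-spline of a fixed order $q>\max(s,1)$. It is continuous, takes values in $[0,1]$, and on its support increases strictly and then decreases strictly. Put

$$\psi_{l,k}(y)=\prod_{i=1}^d\psi(2^ly_i-k_i),\qquad k\in\mathbb Z^d.$$

At most $C2^{dl}$ of these functions are not identically zero on $[-1,1]^d$, and at most $q^d$ are nonzero at any point. We use three standard facts about their spans on this cube (Schumaker, 1981, Chapters 4 and 12). The spans are nested. They approximate the Hölder ball of smoothness $s$ within $C2^{-sl}$. The coefficients of a spline are bounded by $C$ times its norm. Subtracting successive approximants gives

$$\Big\|G-\sum_{l\le\Lambda}\sum_kb_{l,k}\psi_{l,k}\Big\|\le C\varepsilon,\qquad |b_{l,k}|\le C2^{-sl}. \tag{7}$$

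For $d=r-1$, apply this to $G(\cdot,z)$ at equally spaced nodes $z$ whose spacing is comparable to $\varepsilon^{1/\min(s,1)}$, and interpolate the coefficients linearly. Then (7) holds for all $z$, and the slopes obey the stated bound.

The Hammersley set of $K$ points $u_1,\dots,u_K\in[0,1)^d$ satisfies (Niederreiter, 1992, Theorem 3.8)

$$\Big|\frac1K\#\{m:u_{m,i}<v_i\text{ for all }i\}-\prod_iv_i\Big|\le \frac{C(\log2K)^{d-1}}K,\qquad v\in[0,1]^d. \tag{8}$$

This remains true, with a larger $C$, if each coordinate is moved by less than $1/K$ into $(0,1)$. To see this, compare with $v_i\pm1/K$, truncated to $[0,1]$.

For each $(l,k)$, take a separately perturbed copy with $K=K_l$, and form the boxes

$$B_{l,k,m}=\{y:\psi(2^ly_i-k_i)>u_{m,i}\text{ for all }i\}.$$

Discard the empty ones. Each endpoint is a strictly monotone function of the corresponding $u_{m,i}$. Choosing the perturbations one at a time, we need only avoid finitely many values to secure (a).

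By (8) with $v_i=\psi(2^ly_i-k_i)$,

$$\Big|\frac1{K_l}\sum_m1_{B_{l,k,m}}(y)-\psi_{l,k}(y)\Big|\le \frac{C(\log2K_l)^{d-1}}{K_l},$$

and the left side is zero wherever $\psi_{l,k}(y)=0$. Give $B_{l,k,m}$ the coefficient $b_{l,k}/K_l$, which is $O(\varepsilon)$. Then (7) and (2) give $\|G-S\|\le C\varepsilon$, and (3) bounds the number of boxes. If necessary, add boxes with coefficient zero, preserving (a), to make $J\ge2d$. ■

Two obstacles remain. A continuous fuzzy set has edges, on which we know almost nothing about $T$, and (1) divides by the total weight. Property (a) and the smallness of each coefficient overcome both.

**Theorem 3.4** (*trapezoids*). There is a list of at most $C\Phi_{r,1}(\varepsilon)$ trapezoidal antecedents with the following property. Every $G\in\mathcal H^s$ has consequents for which $\|F-G\|\le\varepsilon$ holds simultaneously for all t-norms and all $\alpha\ge0$. The t-norm may differ from rule to rule, and $C$ depends only on $r$ and $s$. In particular, $C\varepsilon^{-r/s}$ rules suffice when $s<r$.

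*Proof.* Apply Lemma 3.3 with $d=r$. We keep the letter $d$ for later use. Apart from finitely many hyperplanes, $\mathbb R^d$ is the disjoint union of $B_\nu=I_1\times\dots\times I_d$ and the $2d$ boxes

$$I_1\times\dots\times I_{i-1}\times H\times\mathbb R^{d-i},\qquad 1\le i\le d,$$

where $H$ is one of the two open half-lines outside the closure of $I_i$. Call these $2d+1$ boxes *block* $\nu$.

Choose $\eta>0$ so that, in each coordinate, the closed $\eta$-neighbourhoods of the endpoints in (a) are disjoint. Replace the indicator of each side of each box by the trapezoid that agrees with it outside the neighbourhoods of its finite endpoints.

Call block $\nu$ *critical* at $y$ if some $y_i$ is within $\eta$ of an endpoint of the $i$th side of $B_\nu$. At most $d$ blocks are critical at any point. In a noncritical block, one box has all memberships equal to one, and each other box has a membership equal to zero.

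Make every box a rule. Give $B_\nu$ the consequent $Jf_\nu$, and give the other boxes of its block the consequent zero. Let $N_\nu$ and $D_\nu$ be the contributions of the block to the numerator and denominator of (1). With $\tau=1$, we have

$$\begin{aligned}&N_\nu=\tau Jf_\nu1_{B_\nu},\quad D_\nu=\tau&&\text{in a noncritical block},\\ &|N_\nu|\le CJ\varepsilon,\quad 0\le D_\nu\le C&&\text{in every block}.\end{aligned} \tag{9}$$

Hence $\sum D_\nu\ge\tau(J-d)\ge J/2$, and

$$F-S=\frac{\sum_\nu\big(N_\nu-\tau Jf_\nu1_{B_\nu}\big)-S\sum_\nu(D_\nu-\tau)}{\sum_\nu D_\nu}. \tag{10}$$

Only critical blocks contribute to the two sums in the numerator. Since $|S|\le CJ\varepsilon$, that numerator is $O(J\varepsilon)$. Thus $\|F-G\|\le C\varepsilon$, with $(2r+1)J$ rules. ■

We now tune the fuzzy sets of the last input. This requires the following condition.

**(L)** $\alpha>0$, and there are a nondegenerate interval $I\subset(0,1)$ and a constant $L$ such that

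$$|T(t,u)^\alpha-T(t,v)^\alpha|\le L|u-v|\qquad(t\in[0,1];\ u,v\in I).$$

It holds for the minimum and the product with every $\alpha>0$. It also holds for every Lipschitz t-norm, such as that of Łukasiewicz, with every $\alpha\ge1$.

**Theorem 3.5** (*tuned sets*). Assume (L). Every $G\in\mathcal H^s$ is approximated within $\varepsilon$ by a system of at most $C\Phi_{r-1,1}(\varepsilon)$ rules. The sets for $x_1,\dots,x_{r-1}$ are trapezoids independent of $G$, and those for $x_r$ are monotone. The consequents are bounded by a fixed power of $1/\varepsilon$, and the denominator is at least one. In particular, $C\varepsilon^{-(r-1)/s}$ rules suffice when $s<r-1$.

*Proof.* Apply Lemma 3.3 with $d=r-1$, and form the blocks and trapezoids in $y$ as above. We may take $I$ compact. Let $\ell$ be the increasing affine map of $[-1,1]$ onto the middle third of $I^\alpha=\{u^\alpha:u\in I\}$. Put $\lambda=C_1\varepsilon^{-1/\min(s,1)}$. For a large enough constant $C_1$, each function

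$$a_\nu(z)=\ell(z)+f_\nu(z)/\lambda$$

is increasing on $[-1,1]$ and takes values in $I^\alpha$. Extend $\ell$ and $a_\nu$ to continuous nondecreasing functions on $\mathbb R$ that are zero far to the left and one far to the right.

Combine every box of block $\nu$ with each of the four membership functions

$$a_\nu^{1/\alpha},\qquad \ell^{1/\alpha},\qquad(1-a_\nu)^{1/\alpha},\qquad(1-\ell)^{1/\alpha}$$

for $z$. Their $\alpha$th powers sum to two, so $D_\nu=2$ in a noncritical block. Give the rules that combine $B_\nu$ with the first two functions the consequents $2J\lambda$ and $-2J\lambda$, respectively. All other consequents are zero.

If $t$ is the conjunction of the $d$ memberships belonging to $B_\nu$, then

$$N_\nu=2J\lambda\Big[T\big(t,a_\nu^{1/\alpha}\big)^\alpha-T\big(t,\ell^{1/\alpha}\big)^\alpha\Big].$$

This equals $2Jf_\nu(z)$ when $t=1$ and zero when $t=0$. The map $u\mapsto u^{1/\alpha}$ is Lipschitz on $I^\alpha$, so for every $t$ condition (L) gives

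$$|N_\nu|\le CJ\lambda|a_\nu-\ell|=CJ|f_\nu|\le CJ\varepsilon .$$

Thus (9) holds with $\tau=2$, and (10) yields $\|F-G\|\le C\varepsilon$. There are $4(2d+1)J$ rules. The consequents are at most $2J\lambda$ in absolute value, and the denominator is at least $2(J-d)\ge1$. ■

The saving of one dimension does not require a smooth target. Let $\omega(G,\cdot)$ denote the modulus of continuity.

**Corollary 3.6.** Assume (L) and $r\ge3$. For every continuous $G$ on $\Omega$ and every $n\ge2$, some system of at most $Cn^{r-1}$ rules satisfies $\|F-G\|\le C\omega(G,1/n)$.

*Proof.* Write $\omega=\omega(G,1/n)$. We may assume $\omega>0$. The piecewise multilinear interpolant $\widetilde G$ on the grid of step $1/n$ is within $C\omega$ of $G$, and has Lipschitz constant at most $Cn\omega$. Apply Theorem 3.5 with $s=1$ and $\varepsilon=1/n$ to $(\widetilde G-\widetilde G(0))/(Cn\omega)$. Then rescale and shift the consequents. ■

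## 4. Necessary conditions

Throughout this section $\varepsilon$ is small. Divide $\Omega$ into $M=m^r$ equal cubes, with centres $\xi_1,\dots,\xi_M$. Placing a scaled smooth bump in each cube gives, for every $\sigma\in\{-1,1\}^M$, a function $G_\sigma\in\mathcal H^s$ with $G_\sigma(\xi_\nu)=\sigma_\nu c_0m^{-s}$. Take the largest $m$ with $c_0m^{-s}\ge2\varepsilon$, so that $m\asymp\varepsilon^{-1/s}$. If $\|F-G_\sigma\|\le\varepsilon$, then

$$\sigma_\nu F(\xi_\nu)\ge\varepsilon\quad\text{for all }\nu. \tag{11}$$

The numerators in (1) must therefore realize all $2^M$ sign patterns. The first consequence is the classical dimension bound.

**Theorem 4.1.** Let $T$ and $\alpha$ be arbitrary. If one list of $R$ antecedents approximates every $G\in\mathcal H^s$ within $\varepsilon$, then $R\ge c\varepsilon^{-r/s}$. Hence Theorem 3.2 has optimal order for $s<(r+1)/2$, and Theorem 3.4 for $s<r$.

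*Proof.* The vectors of numerator values at the $\xi_\nu$ form a subspace of $\mathbb R^M$ of dimension at most $R$. It meets every open orthant, so no nonzero vector is orthogonal to it. Thus $R\ge M$. ■

Call $T^\alpha$ *piecewise rational* if there are finitely many polynomials on $[0,1]^r$ such that, wherever their signs are fixed, $T^\alpha$ is a quotient of polynomials with nonvanishing denominator. The Łukasiewicz and Hamacher t-norms with positive integer $\alpha$ are examples.

**Theorem 4.2.** Fix $T$ and $\alpha>0$. Suppose that every $G\in\mathcal H^s$ is approximated within $\varepsilon$ by a system of at most $R$ rules, all of whose fuzzy sets and consequents may depend on $G$.

(a) If $T$ is the minimum or the product, then $R\ge c\varepsilon^{-(r-1)/s}$.

(b) If $T^\alpha$ is piecewise rational, then $R\ge c\varepsilon^{-(r-1)/s}/\log(1/\varepsilon)$.

(c) The bound in (b) also holds if $T^\alpha$ is Lipschitz on $[0,1]^r$, provided that $|c_k|\le\varepsilon^{-\kappa}$ and the denominators are at least $\varepsilon^\kappa$, for a fixed $\kappa>0$. Here $c$ depends on $\kappa$.

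*Proof.* The numerator values at the $\xi_\nu$ depend on $P=R(rm+1)$ parameters: the consequents, and $m$ values of each membership function. If $P>M$, then $R\ge cm^{r-1}$ and we are done. Assume $P\le M$.

We use Warren's bound in the following form (Goldberg and Jerrum, 1995, Corollary 2.1). If $N\ge P$, then $N$ polynomials of degree at most $D$ in $P$ real variables have at most $(8eDN/P)^P$ sign vectors in $\{-,0,+\}^N$.

(a) Take the $\alpha$th powers of the membership values as variables. For the product, the numerator values are polynomials of degree $r+1$.

For the minimum, convexity splits the $rm$ values of each rule into at most $2r$ monotone runs. A sorted list of these values is specified by the positions of the peaks and the way the runs interleave. Over all rules there are at most $(m^r(2r)^{rm})^R\le C^P$ possibilities. For each possibility, every minimum is a specified variable, and the numerator values are quadratic polynomials.

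In both cases $2^M\le(CM/P)^P$. This forces $M\le CP$, and so $R\ge cm^{r-1}$.

(b) The formulas in force for all rules at all $\xi_\nu$ are selected by the signs of $O(RM)$ polynomials of bounded degree. There are at most $(CRM)^P$ selections. Fix one, and multiply each numerator value by the squares of the denominators of its $R$ rational expressions. This preserves signs and produces $M$ polynomials of degree $O(R)$. Hence $2^M\le(CRM)^{2P}$. Since $R\le M$, we get $M\le CP\log M$, as required.

(c) By (11), the numerator values have absolute value at least $\varepsilon^{\kappa+1}$. Round all parameters towards zero to multiples of $c\varepsilon^{2\kappa+1}/R$. For small $c$, the numerator values change by less than $\varepsilon^{\kappa+1}$ and keep their signs. As $R\le M\le C\varepsilon^{-r/s}$, there are at most $\varepsilon^{-CP}$ rounded parameter vectors. Thus $M\le CP\log(1/\varepsilon)$. ■

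Some threshold on $s$ is unavoidable in Theorems 3.2 and 3.4.

**Proposition 4.3.** Let $T$ be the minimum, and let $s>0$ and $\alpha\ge0$ be arbitrary. If one list of $R$ antecedents approximates every polynomial in $\mathcal H^s$ within $\varepsilon$, then $R\ge c\varepsilon^{-(r-1)/r}$.

*Proof.* Divide $\Omega$ into $n^r$ equal cells. Let $\Delta_Q$ denote the alternating sum of a function over the vertices of a cell $Q$. For one rule, put $v_i=\mu_i^\alpha$. Its weight is

$$w(x)=\int_0^1\prod_i1_{\{v_i(x_i)>u\}}\,du .$$

The values of the $v_i$ at the grid nodes cut $[0,1]$ into at most $r(n+1)+1$ open intervals. Within each interval, the values of the indicators at the nodes do not depend on $u$. By convexity, each indicator changes across at most two grid steps. The integrand therefore has nonzero alternating sum on at most $2^r$ cells. Hence $\Delta_Qw\ne0$ for at most $Cn$ cells.

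Choose $n\asymp R^{1/(r-1)}$ with $CRn<n^r$. Some cell $Q$ then has $\Delta_Qw_k=0$ for all $k$. Writing $D=\sum w_k$, we get $\Delta_Q(DF)=0$ for all consequents.

Let $\xi$ be a vertex of $Q$ at which $D$ is largest, and let $\xi'$ be the opposite vertex. The polynomial $G=c\prod_i(x_i-\xi_i')$ lies in $\mathcal H^s$ for small $c$, and vanishes at every vertex of $Q$ other than $\xi$. Therefore

$$c(2/n)^rD(\xi)=\big|\Delta_Q\big(D(G-F)\big)\big|\le2^rD(\xi)\,\varepsilon .$$

This gives $\varepsilon\ge cR^{-r/(r-1)}$. ■

Thus, with fixed antecedents, the order $\varepsilon^{-r/s}$ fails for the minimum once $s>r^2/(r-1)$. Likewise, the exponent one that Theorem 3.4 gives for smooth targets cannot be lowered below $1-1/r$.

## 5. Examples

*Example 1.* Approximate $G(x)=(1+x_1)(1+x_2)(1+x_3)/8$ within $0.01$, without knowing which t-norm will be used.

Formula (11) of Ying (1994) gives $n^*\approx150$, which means more than 27 million rules. Instead, take the Hammersley set of $K=12{,}000$ points $u_\nu\in[0,1)^3$ in bases 2 and 3, and put

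$$B_\nu=\{x:(1+x_i)/2>u_{\nu,i},\ i=1,2,3\},\qquad S=\frac1K\sum_\nu1_{B_\nu}.$$

The explicit form of (8) (Niederreiter, 1992, Theorem 3.8) gives

$$\|S-G\|\le\frac1K\Big[3+\Big(\frac{\ln K}{2\ln2}+\frac32\Big)\Big(\frac{\ln K}{\ln3}+2\Big)\Big]<\frac{91}K .$$

The points have distinct values in each coordinate, and the complement of each $B_\nu$ splits into three boxes. The construction of Theorem 3.4 thus gives blocks of four rules, with consequents $1,0,0,0$.

At most three blocks are critical at any point. In each of them $|N_\nu-1_{B_\nu}|\le1$ and $|D_\nu-1|\le3$. Since $0\le S\le1$, formula (10) gives $\|F-S\|\le12/(K-3)$. So 48,000 rules achieve an error below $0.009$, for every t-norm and every $\alpha$.

*Example 2.* Consider four inputs, the minimum t-norm and centroid defuzzification. The table lists the exponent of $1/\varepsilon$ in the rule count. An asterisk indicates additional logarithmic factors.

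| Rule base | $s=1$ | $s=2$ | $s=3$ | $s\ge4$ |
|---|---|---|---|---|
| Uniform grid, general shapes | 4 | 4 | 4 | 4 |
| Any prescribed shape, such as triangles (Theorem 3.2) | 4 | 2 | 8/5\* | 8/5\* |
| Trapezoids (Theorem 3.4) | 4 | 2 | 4/3 | 1\* |
| Tuned sets (Theorem 3.5) | 3 | 3/2 | 1\* | 1\* |

The unstarred entries in the second and third rows are optimal for fixed antecedents. Those in the last row are optimal among all systems (1) with this t-norm.

## 6. Conclusions

The order $\varepsilon^{-r}$ for smooth targets is a cost of the uniform grid. With fixed antecedents, every t-norm attains the optimal order $\varepsilon^{-r/s}$: for $s<(r+1)/2$ with any usable prescribed shapes, and for $s<r$ with trapezoids. Under (L), tuning the sets of one input gives the order $\varepsilon^{-(r-1)/s}$ for $s<r-1$. In the cases covered by Theorem 4.2, tuning all the inputs cannot improve that exponent. For a fixed polynomial, the exponent of $1/\varepsilon$ stays bounded as the number of inputs grows.

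These results concern orders of growth, and they have costs. The constants may grow rapidly with $r$, the consequents may be large, and the trapezoids have steep edges. The centres in Theorem 3.2 come from a probabilistic argument.

We have not determined the exact orders at or above the thresholds. Nor do we know whether Theorem 3.2 has optimal-order analogues for all $s<r$, or whether (L) can be removed from Theorem 3.5.
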